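\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oreg}{\Omega^{\rm reg}}
\newcommand{\Tlin}{T^{\rm lin}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{The limits of constraint qualifications for analytic reformulations of bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The Wolfe-dual reformulation of a bilevel program was designed to combine analytic expressions with a standard constraint qualification. We ask whether any reformulation of the feasible region, with arbitrary auxiliary variables, can do so. We prove that the identity theorem for real analytic functions holds on the solution set of an analytic inequality system that satisfies a local error bound or the cone-continuity property at each point. It follows that an analytic reformulation which creates no new local minimizers cannot have these properties where the follower switches between branches. In particular, the Mangasarian-Fromovitz and constant positive linear dependence conditions fail there. For linear bilevel programs, the only exception is a polyhedral feasible region. We further show that this limit is sharp: every polynomial bilevel program with a locally closed feasible region has a polynomial reformulation with the same local and global minimizers that satisfies the Abadie constraint qualification everywhere.

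\medskip\noindent{\bf Keywords.} Bilevel programming, Wolfe duality, Constraint qualification, Error bound, Analytic function, Semialgebraic set.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 90C30, 90C33, 90C46, 14P10.

\section{Introduction}

In a bilevel program, some of the variables are required to solve a second optimization problem. We study the optimistic model
\[
({\rm BP})\qquad \min\ F(x,y)\quad\mbox{s.t.}\quad x\in X,\ y\in S(x),
\]
where $\emptyset\ne X\subseteq\R^n$ and $S(x)\subseteq\R^m$ is the solution set of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad\mbox{s.t.}\quad g(x,y)\le0,\ h(x,y)=0.
\]
Here $g$ and $h$ have $p$ and $q$ components. We assume that all functions are continuously differentiable and that $S(x)\neq\emptyset$ for $x\in X$. The feasible region of (BP) is denoted by $\Phi$.

Nonlinear programming methods apply to (BP) once $\Phi$ has been written as the projection of a set defined by smooth constraints. Known ways of doing so include the following.
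\begin{itemize}
\item[$\diamond$] The reformulation by lower-level KKT conditions. It violates the Mangasarian-Fromovitz constraint qualification (MFCQ) everywhere \cite{YZZ} and may have extra local minimizers \cite{DD}.
\item[$\diamond$] The Wolfe-dual reformulation (WDP) of Li, Lin, Zhang and Zhu \cite{LLZZ}, and its Mond-Weir variants \cite{LLZ}. They have analytic expressions and satisfy the MFCQ in some examples. Dempe and Mehlitz \cite{DM} showed, however, that the MFCQ fails for convex lower levels.
\item[$\diamond$] The lifted reformulations of Stein \cite{Stein} and of Izmailov, Pogosyan and Solodov \cite{IPS}. They can satisfy the linear independence constraint qualification (LICQ), but they use nonanalytic functions such as $\max\{0,s\}^3$, and their optimality conditions are degenerate.
\item[$\diamond$] Reformulations with binary variables written as $s(1-s)=0$. They can satisfy the LICQ \cite{HST}, but their feasible regions are disconnected.
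\end{itemize}
Each of these findings concerns a particular formula. They leave open whether the aim behind (WDP) can be reached by a better one. We therefore ask: \emph{which constraint qualifications can an analytic reformulation satisfy, if it describes $\Phi$ exactly and creates no new local minimizers?} Analytic means real analytic, which covers (WDP) and its variants for analytic data.

In this paper, we show that the dividing line lies between the local error bound (LEB) and the cone-continuity property (CCP) on one side, and the Abadie constraint qualification (ACQ) on the other.
\begin{itemize}
\item A connected, relatively open set of feasible points, each satisfying the LEB or the CCP, projects into a single complementarity branch (Theorem \ref{t:branch}). Such regularity forces spurious local minimizers where branches meet (Theorem \ref{t:kink}). For linear bilevel programs, it requires one connected component for every maximal branch, and this number suffices (Theorem \ref{t:linear}).
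\item For polynomial data, the ACQ can be achieved everywhere, with a feasible region homeomorphic to $\Phi$, if and only if $\Phi$ is locally closed (Theorem \ref{t:acq}). No convexity or regularity of the lower level is needed.
\end{itemize}

The negative results rest on an identity theorem for analytic inequality systems. It is classical that analytic images of connected manifolds are irreducible; see \cite{Fer} for the semialgebraic theory. Under the MFCQ, the same argument works because the strictly feasible points are dense and form a connected set near each feasible point (cf.\ \cite[Lemma A.1]{LNT}). Constant-rank conditions can be reduced to the MFCQ \cite{ARS}. For systems of equations, Behling and Iusem \cite{BI} proved that the LEB makes the solution set a manifold. For inequalities, the LEB gives neither a manifold nor a reduction to the MFCQ, and we know of no earlier identity theorem under the LEB or the CCP. The idea of judging a lift independently of the objective, through the openness of its projection, is taken from Levin, Kileel and Boumal \cite{LKB}.

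Section 2 fixes the terminology, and Section 3 proves the identity theorem. Section 4 applies it to bilevel programs. Section 5 constructs reformulations that satisfy the ACQ, and Section 6 concludes.

We write $T_C(w)$ for the contingent cone to $C$ at $w$, $K^\circ$ for the polar of a cone $K$, and $a_+:=\max\{0,a\}$ componentwise.

\section{Preliminaries}

This section describes the reformulations and the constraint qualifications under study.

\subsection{Reformulations for bilevel programs}

Let $O\subseteq\R^N$ be open and $G:O\to\R^r$. We consider problems of the form
\[
({\rm RP})\qquad \min\ F(x,y)\quad\mbox{s.t.}\quad G(w)\le0,\quad w=(x,y,s)\in O,
\]
where $s$ collects finitely many auxiliary variables. An equation counts as two inequalities. We denote the feasible region by $\Omega$ and put $\pi(w):=(x,y)$. We call (RP) analytic, polynomial or $C^k$ if $G$ is.

\begin{definition}
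(RP) is \emph{exact} if $\pi(\Omega)=\Phi$. An exact reformulation is \emph{faithful at} $\bar w\in\Omega$ if $\pi$ maps each neighborhood of $\bar w$ in $\Omega$ onto a neighborhood of $\pi(\bar w)$ in $\Phi$. It is \emph{faithful} if this holds at every point of $\Omega$.
\end{definition}

Faithfulness at $\bar w$ ensures that, whatever $F$ is, local optimality of $\bar w$ for (RP) implies local optimality of $\pi(\bar w)$ for (BP). For the converse, see \cite[Theorem 2.3 and Appendix A]{LKB}.

For example, with $L(x,z,u,v):=f(x,z)+u^Tg(x,z)+v^Th(x,z)$, the constraints of (WDP) are
\begin{gather*}
x\in X,\quad g(x,y)\le0,\quad h(x,y)=0,\\
f(x,y)\le L(x,z,u,v),\quad \nabla_zL(x,z,u,v)=0,\quad u\ge0.
\end{gather*}
This reformulation is exact if the lower level satisfies weak Wolfe duality and its solutions are KKT points \cite[Section 3]{LLZZ}.

\subsection{Constraint qualifications}

Let $G$ be $C^1$. For $w\in\Omega$, let $I(w):=\{i:G_i(w)=0\}$. For $w\in O$ and an index set $J$, put
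\[
K(w,J):=\Big\{\sum_{i\in J}\lambda_i\nabla G_i(w):\lambda\ge0\Big\},\qquad \rho(w):=\max\{0,G_1(w),\dots,G_r(w)\}.
\]
The linearized cone at $w\in\Omega$ is $\Tlin(w):=K(w,I(w))^\circ$. It always contains $T_\Omega(w)$.

\begin{definition}
At a point $\bar w\in\Omega$, we say that
\begin{itemize}
\item the \emph{LEB} holds if, for some $\kappa>0$, $\dist(w,\Omega)\le\kappa\rho(w)$ for all $w$ near $\bar w$;
\item the \emph{CCP} \cite{AMRS} holds if $w^j\to\bar w$, $\xi^j\in K(w^j,I(\bar w))$ and $\xi^j\to\xi$ imply $\xi\in K(\bar w,I(\bar w))$;
\item the \emph{ACQ} holds if $T_\Omega(\bar w)=\Tlin(\bar w)$.
\end{itemize}
We denote by $\Oreg$ the interior, relative to $\Omega$, of the set of points at which the LEB or the CCP holds.
\end{definition}

Splitting equations into inequalities does not affect these conditions. The LEB passes to nearby feasible points, so every point with the LEB lies in $\Oreg$. For analytic systems, the LEB follows from each of the LICQ, the MFCQ, the constant rank condition, constant positive linear dependence (CPLD), the relaxed versions of the last two, and quasinormality \cite{AHSS,MT}. The CCP is the weakest condition under which every approximate KKT point is a KKT point for every objective, and it implies the ACQ \cite{AMRS}. The following lemma is standard.

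\begin{lemma}\label{l:mult}
Let the LEB hold at $\bar w$ with constant $\kappa$. Then, at each $w\in\Omega$ near $\bar w$, the ACQ holds, and every $\xi\in T_\Omega(w)^\circ$ can be written as $\sum_{i\in I(w)}\lambda_i\nabla G_i(w)$ with $\lambda\ge0$ and $\sum_i\lambda_i\le\kappa\|\xi\|$.
\end{lemma}

\begin{proof}
Let $\mu$ be the support function of the convex hull $C$ of $\{0\}\cup\{\nabla G_i(w):i\in I(w)\}$. For each $d$, we have $\dist(w+td,\Omega)\le\kappa t\mu(d)+o(t)$ as $t\downarrow0$. Hence some $d'\in T_\Omega(w)$ satisfies $\|d-d'\|\le\kappa\mu(d)$. This gives the ACQ. It also gives $\xi^Td\le\xi^T(d-d')\le\kappa\|\xi\|\mu(d)$ for all $d$, so that $\xi\in\kappa\|\xi\|C$.
\end{proof}

We use two further facts. First, call a point of a set $D\subseteq\Omega$ a \emph{steady point of $D$} if $I(\cdot)$ is constant on $D$ near that point. Steady points are dense in $D$: in any nonempty relatively open subset of $D$, a point with the fewest active constraints is steady. Second, if $G$ is analytic, then $\Omega$ is semianalytic in $O$ and hence locally connected \cite[Corollary 2.7]{BM}. In particular, the connected components of $\Oreg$ are open in $\Omega$.

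\section{An identity theorem for analytic constraint systems}

In this section, $G$ is an arbitrary constraint system. For a continuous function $\varphi:O\to\R$, define
\[
A(\varphi):=\{w\in\Omega:\varphi=0\mbox{ on a neighborhood of $w$ in $\Omega$}\},
\]
and let $\Sigma(\varphi)$ be the boundary of $A(\varphi)$ relative to $\Omega$. For instance, if $\Omega=\{w\in\R^2_+:w_1w_2=0\}$ and $\varphi=w_1$, then $\Sigma(\varphi)=\{0\}$. Our goal is to show that $\Sigma(\varphi)$ misses $\Oreg$ when $G$ and $\varphi$ are analytic. We start with a choice of coordinates.

\begin{lemma}\label{l:coord}
Let $\bar w\in\Omega$ and $J\subseteq I(\bar w)$, and suppose that $K(\bar w,J)$ is a linear subspace. Let $\{\nabla G_i(\bar w)\}_{i\in B}$, $B\subseteq J$, be a basis of it. Complete $b:=(G_i)_{i\in B}$ by affine functions $a$ to local coordinates $(a,b)$ centered at $\bar w$. Then there is $c>0$ such that
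\[
\|b\|\le c\sum_{i\in J}|G_i(a,0)|\qquad\mbox{for all $(a,b)\in\Omega$ near the origin.}
\]
\end{lemma}

\begin{proof}
We may assume $B\ne\emptyset$. The vectors $c_i:=\nabla_bG_i(0,0)$, $i\in J$, generate the whole $b$-space as a cone. Thus $\max_{i\in J}c_i^Tb\ge2\gamma\|b\|$ for some $\gamma>0$ and all $b$. Since $G$ is $C^1$, we have $G_i(a,b)\ge G_i(a,0)+c_i^Tb-\gamma\|b\|$ near the origin. At a feasible point, the maximizing index gives $\gamma\|b\|\le-G_i(a,0)$.
\end{proof}

\begin{theorem}\label{t:leb}
Let $G$ and $\varphi$ be $C^k$ with $1\le k<\infty$. Suppose that the LEB holds at $\bar w\in\Omega\cap\cl A(\varphi)$. Then
\[
\varphi(w)=o(\|w-\bar w\|^k)\qquad\mbox{as $w\to\bar w$ in $\Omega$.}
\]
If $G$ and $\varphi$ are analytic, then $\bar w\in A(\varphi)$.
\end{theorem}

\begin{proof}
Since $A(\varphi)$ is open in $\Omega$, it contains steady points $w^j$ of $\Omega$ with $w^j\to\bar w$. Passing to a subsequence, we have $I(w^j)=J\subseteq I(\bar w)$ for all $j$. Let $D$ be the set of all steady points of $\Omega$ with active set $J$. It is open in $\Omega$. Put $E(w):={\rm span}\{\nabla G_i(w):i\in J\}$.

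(i) We first show that $K(\bar w,J)=E(\bar w)$, and that $\dim E(w)=\dim E(\bar w)$ for all $w\in D$ near $\bar w$. If $w\in D$, the functions $G_i$, $i\in J$, vanish on $\Omega$ near $w$. Hence $E(w)\subseteq T_\Omega(w)^\circ$. Any sequence in $D$ tending to $\bar w$ has a subsequence along which the spaces $E(w)$ have a fixed dimension and converge to a subspace $E^*$ of that dimension. The multiplier bound in Lemma \ref{l:mult} shows that $E^*\subseteq K(\bar w,J)$. Continuity of the gradients gives $E(\bar w)\subseteq E^*$. Therefore
\[
E^*\subseteq K(\bar w,J)\subseteq E(\bar w)\subseteq E^*,
\]
which proves both claims.

(ii) Take the coordinates of Lemma \ref{l:coord}, which are as smooth as $G$, and let $M:=\{b=0\}$. We show that, for large $j$, the sets $\Omega$ and $M$ coincide near $w^j$. Near $w^j$ we have $\Omega\subseteq D\subseteq M$. By (i), the gradients indexed by $B$ form a basis of $E(w)$ for $w\in D$ near $\bar w$. At such points, the ACQ yields
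\begin{equation}\label{e:tan}
T_M(w)=E(w)^\perp\subseteq\Tlin(w)=T_\Omega(w).
\end{equation}
Suppose that there are points $w'\in M\setminus\Omega$ arbitrarily close to $w^j$. Working in the coordinates $(a,b)$, where $M$ is flat, let $w$ be a point of $\Omega$ nearest to $w'$. If $w'$ is close enough to $w^j$, then $w\in D$, and $w'-w\in T_\Omega(w)$ by \eqref{e:tan}. But then $\Omega$ contains points closer to $w'$ than $w$, a contradiction.

(iii) By (ii), the functions $\varphi(\cdot,0)$ and $G_i(\cdot,0)$, $i\in J$, vanish on open sets of the $a$-space that accumulate at $0$. By continuity, their derivatives up to order $k$ vanish at $0$, so these functions are $o(\|a\|^k)$. Lemma \ref{l:coord} gives $b=o(\|a\|^k)$ on $\Omega$. Consequently,
\[
\varphi(a,b)=\varphi(a,0)+O(\|b\|)=o(\|a\|^k)\qquad\mbox{on }\Omega.
\]
In the analytic case, $\varphi(\cdot,0)$ and $G_i(\cdot,0)$, $i\in J$, vanish identically near $0$. Lemma \ref{l:coord} then gives $\Omega\subseteq M$ near $\bar w$, and hence $\bar w\in A(\varphi)$.
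\end{proof}

\begin{remark}
Steps (i) and (ii) extend to steady points the constant rank and manifold properties found for equations in \cite{BI}. The set $\Omega$ itself can be singular. For example, the system $0\le w_2\le w_1^2$ satisfies the LEB, and its solution set consists of two cusps joined at a point.
\end{remark}

The CCP calls for a different argument, in which we push a connected subset of $\Omega$ off $\Sigma(\varphi)$.

\begin{theorem}\label{t:ccp}
Let $G$ and $\varphi$ be analytic. Then the CCP fails at every steady point of $\Sigma(\varphi)$.
\end{theorem}

\begin{proof}
Suppose that the CCP holds at a steady point $\bar w$ of $\Sigma:=\Sigma(\varphi)$. Write $I:=I(\bar w)$, $K_w:=K(w,I)$ and $K:=K_{\bar w}$. Applying the CCP to unit vectors, we see that for every $\varepsilon>0$ and all $w$ close enough to $\bar w$,
\begin{equation}\label{e:ccp}
\dist(\xi,K)\le\varepsilon\|\xi\|\qquad\mbox{for all }\xi\in K_w.
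\end{equation}

(i) Assume that $K$ is a subspace, and let $\Pi$ be the orthogonal projection onto it. For $w$ near $\bar w$, \eqref{e:ccp} gives $K_w\cap K^\perp=\{0\}$. Moreover, $\Pi K_w=K$, because finitely many vectors that generate $K$ as a cone still do so after a small perturbation within $K$. Given $\xi\in K_w$, choose $\xi'\in K_w$ with $\Pi\xi'=-\Pi\xi$. Then $\xi+\xi'\in K_w\cap K^\perp$, so $-\xi=\xi'\in K_w$. Thus $K_w$ is a subspace, and $\Pi$ maps it isomorphically onto $K$.

Take the coordinates of Lemma \ref{l:coord} with $J=I$. Since $\dim K_w=|B|$, each $\nabla G_i(w)$, $i\in I$, is a linear combination of the gradients indexed by $B$. Hence $\nabla_aG_i\equiv0$ and $G_i(\cdot,0)\equiv0$ near the origin. Together with Lemma \ref{l:coord}, this shows that $\Omega=\{b=0\}$ near $\bar w$. The analytic function $\varphi(\cdot,0)$ vanishes on open sets accumulating at $0$, and hence near $0$. So $\bar w\in A(\varphi)$, which contradicts $\bar w\in\Sigma$.

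(ii) Assume that $K$ is not a subspace. Then $-\nabla G_l(\bar w)\notin K$ for some $l\in I$. By separation, there is a unit vector $d\in K^\circ$ with $\nabla G_l(\bar w)^Td<0$. Using \eqref{e:ccp} and the steadiness of $\bar w$, choose $\varepsilon\in(0,\frac12]$, $c>0$ and a closed ball $U\subseteq O$ with center $\bar w$ and radius $4\tau>0$ such that, for all $w\in U$,
\begin{itemize}
\item[(a)] $G_i(w)<0$ for $i\notin I$, and $G_l(w)=0$ if $w\in\Sigma$;
\item[(b)] $\xi^Td\le\varepsilon\|\xi\|$ for all $\xi\in K_w$;
\item[(c)] $\nabla G_l(w)^Td'\le-c$ whenever $\|d'-d\|\le2\varepsilon$.
\end{itemize}
Let $P:=\frac12\sum_{i\in I}(G_i)_+^2$. Its gradient is locally Lipschitz, and $\nabla P(w)\in K_w$. For $\eta>0$, consider the locally Lipschitz vector field
\[
d_\eta(w):=d-2\varepsilon\,\frac{\nabla P(w)}{\|\nabla P(w)\|+\eta}.
\]
On $U$, it satisfies $\|d_\eta\|\le2$ and, by (b) and (c),
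\begin{equation}\label{e:flow}
\nabla P^Td_\eta\le\varepsilon\|\nabla P\|\,\frac{\eta-\|\nabla P\|}{\eta+\|\nabla P\|}\le\varepsilon\eta,\qquad \nabla G_l^Td_\eta\le-c.
\end{equation}

By local connectedness, $\bar w$ has a compact connected neighborhood $\Gamma$ in $\Omega$ that lies within distance $\tau$ of $\bar w$. Since $\bar w\in\Sigma$, there are $w',w''\in\Gamma$ with $w'\in A(\varphi)$ and $\varphi(w'')\ne0$. Neither point belongs to $\Sigma$. Let $\Psi_t$ be the flow of $d_\eta$. Trajectories starting in $\Gamma$ stay in $U$ for $0\le t\le\tau$. The set
\[
\Gamma_\eta:=\{\Psi_t(w'):0\le t\le\tau\}\ \cup\ \Psi_\tau(\Gamma)\ \cup\ \{\Psi_t(w''):0\le t\le\tau\}
\]
is compact and connected, and it contains $w'$ and $w''$. We have $P=0$ and $G_l\le0$ on $\Gamma$. So, by \eqref{e:flow}, every $w\in\Gamma_\eta$ satisfies
\begin{equation}\label{e:push}
P(w)\le\varepsilon\tau\eta,\qquad G_l(w)\le-\frac c2\min\{2\tau,\|w-w'\|,\|w-w''\|\}.
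\end{equation}

Along some sequence $\eta\downarrow0$, the sets $\Gamma_\eta$ converge in the Hausdorff metric to a compact set $\Gamma_0\subseteq U$. This limit is connected and contains $w'$ and $w''$. By \eqref{e:push} and (a), we have $\Gamma_0\subseteq\Omega$, and $G_l<0$ on $\Gamma_0\setminus\{w',w''\}$. Hence $\Gamma_0\cap\Sigma=\emptyset$ by (a). Thus a connected subset of $\Omega$ meets both $A(\varphi)$ and its complement, but not the boundary of $A(\varphi)$. This is impossible.
\end{proof}

\begin{theorem}[identity theorem]\label{t:id}
Let $G$ and $\varphi$ be analytic, and let $R$ be a connected component of $\Oreg$. Then either $\varphi=0$ on $R$, or the zero set of $\varphi$ is nowhere dense in $R$.
\end{theorem}

\begin{proof}
The set $\Sigma(\varphi)\cap\Oreg$ is open in $\Sigma(\varphi)$. If it were nonempty, it would contain a steady point of $\Sigma(\varphi)$. There the LEB fails by Theorem \ref{t:leb} and the CCP fails by Theorem \ref{t:ccp}, contrary to the definition of $\Oreg$. So $A(\varphi)\cap R$ is open and closed in $R$. Since $R$ is connected and open in $\Omega$, the conclusion follows.
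\end{proof}

\begin{remark}
Unlike the LEB, the CCP can hold at individual points of $\Sigma(\varphi)$. Consider
\[
w_1\ge0,\quad 0\le w_2\le w_1^3,\quad 0\le w_3\le w_1^3,\quad w_2w_3\le0.
\]
All constraint gradients lie everywhere in $K(0,I(0))=\{\xi:\xi_1\le0\}$, so the CCP holds at the origin. Yet the origin belongs to $\Sigma(w_2)$. This is why $\Oreg$ is defined as an interior.
\end{remark}

\section{Obstructions for bilevel programs}

We now apply Section 3 to reformulations of (BP), under the following assumption. Convexity is not required.
\begin{itemize}
\item[(A)] The function $g$ is analytic. Moreover, either $({\rm P}_x)$ satisfies the MFCQ at $y$ for all $(x,y)\in\Phi$, or $g$ and $h$ are affine in $(x,y)$.
\end{itemize}

\subsection{Regular reformulations cannot change branches}

\begin{definition}
For $J\subseteq\{1,\dots,p\}$, the \emph{branch} $\Phi_J$ consists of the points $(x,y)\in\Phi$ such that $g_i(x,y)=0$ for $i\in J$ and
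\[
\nabla_yL(x,y,u,v)=0\quad\mbox{for some $v$ and some $u\ge0$ with $u_i=0$ for $i\notin J$.}
\]
A point of $\Phi$ is a \emph{kink} if none of its neighborhoods in $\Phi$ lies in a single branch.
\end{definition}

Under (A), every point of $\Phi$ satisfies the lower-level KKT conditions, so it belongs to the branch indexed by its active set. Each branch is also closed in $\Phi$. Under the MFCQ, this holds because the multipliers are locally bounded. In the affine case, it holds because the multiplier condition says that $-\nabla_yf$ lies in a fixed polyhedral cone.

\begin{theorem}\label{t:branch}
Suppose that {\rm(A)} holds and that {\rm(RP)} is analytic with $\pi(\Omega)\subseteq\Phi$. Then every connected component $R$ of $\Oreg$ is mapped by $\pi$ into a single branch.
\end{theorem}

\begin{proof}
Let $J:=\{i:g_i\circ\pi=0\mbox{ on }R\}$. For $i\notin J$, the zero set of $g_i\circ\pi$ is nowhere dense in $R$ by Theorem \ref{t:id}. Hence, for $w$ in a dense subset of $R$, the lower-level active set at $\pi(w)$ is exactly $J$, and so $\pi(w)\in\Phi_J$. As $\Phi_J$ is closed in $\Phi$, we obtain $\pi(R)\subseteq\Phi_J$.
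\end{proof}

\begin{theorem}\label{t:kink}
Suppose that {\rm(A)} holds and that {\rm(RP)} is exact and analytic. Let $\bar w\in\Omega$ be such that $\pi(\bar w)$ is a kink.
\begin{itemize}
\item[\rm(i)] If $\bar w\in\Oreg$, there is a $C^\infty$ objective $F$ for which $\bar w$ is locally optimal for {\rm(RP)} while $\pi(\bar w)$ is not locally optimal for {\rm(BP)}.
\item[\rm(ii)] If {\rm(RP)} is faithful at $\bar w$, then the LEB fails at $\bar w$, and so do the LICQ, the MFCQ, the CPLD and quasinormality. Moreover, every neighborhood of $\bar w$ contains a feasible point at which the CCP fails.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The component $R$ of $\Oreg$ containing $\bar w$ is a neighborhood of $\bar w$ in $\Omega$, and $\pi(R)\subseteq\Phi_J$ for some $J$. Take a $C^\infty$ function $F\le0$ whose zero set is $\cl\Phi_J$. It vanishes on $\pi(R)$. It is negative on $\Phi\setminus\Phi_J$, and this set accumulates at the kink $\pi(\bar w)$.

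(ii) By (i), faithfulness at $\bar w$ implies $\bar w\notin\Oreg$, which gives all the assertions.
\end{proof}

\begin{remark}
Suppose that (A) holds and that (WDP) is exact and analytic. Let $(\bar x,\bar y)$ be a kink at which the lower level satisfies the LICQ. Near this point, the multipliers $(u,v)$ depend continuously on $(x,y)\in\Phi$, and $(x,y,y,u,v)$ is feasible for (WDP). Hence (WDP) is faithful at $(\bar x,\bar y,\bar y,\bar u,\bar v)$. The CPLD assumed in the convergence theorem for its relaxation \cite[Theorem 5.4]{LLZZ} therefore fails at this point, and no other analytic description of the same feasible region can restore it.

The MFCQ example in \cite[Example 4.1]{LLZZ} is not an exact reformulation (cf.\ \cite{DM}). The MFCQ direction given there has a positive $y$-component, whereas $S(x)=\{0\}$.
\end{remark}

\subsection{The cost of regularity}

For linear bilevel programs, the obstruction can be counted exactly.

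\begin{theorem}\label{t:linear}
Let $X$ be a polyhedron and let $f,g,h$ be affine. Let $\nu$ be the number of distinct branches that are maximal with respect to inclusion.
\begin{itemize}
\item[\rm(i)] Among exact analytic reformulations with $\Oreg=\Omega$, the least possible number of connected components of $\Omega$ is $\nu$.
\item[\rm(ii)] One of these reformulations is faithful if and only if $\Phi$ is a polyhedron.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q:=\{(x,y):x\in X,\ g(x,y)\le0,\ h(x,y)=0\}$. The multiplier condition defining $\Phi_J$ does not depend on $(x,y)$, and the KKT conditions are sufficient for lower-level optimality. So a nonempty branch $\Phi_J$ is the face of $Q$ on which $g_i=0$ for all $i\in J$. Denote the maximal branches by $Q_j=\Phi_{J_j}$, $j=1,\dots,\nu$. A face containing a relative interior point of $Q_j$ contains $Q_j$. By maximality, such a point lies in no branch other than $Q_j$.

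(i) Choose a relative interior point of each $Q_j$ and a preimage of it in $\Omega$. By Theorem \ref{t:branch}, these $\nu$ preimages lie in different components. Conversely, consider the polynomial system
\[
(x,y)\in Q,\qquad\prod_{j=1}^\nu(s-j)=0,\qquad\Big(\sum_{i\in J_j}g_i(x,y)\Big)\prod_{l\ne j}(s-l)=0\quad(j=1,\dots,\nu).
\]
Its solution set is $\bigcup_jQ_j\times\{j\}$, which has $\nu$ components. Near a solution with $s=j$, a multiple of the residual bounds both $|s-j|$ and the violation of the linear system defining $Q_j$. The LEB follows from Hoffman's error bound \cite{Hof}.

(ii) A polyhedron is described faithfully by a linear system, which satisfies the LEB. If $\Phi$ is not a polyhedron, then $\nu\ge2$. The mapping $S$ has nonempty convex values on the convex set $X$ and is Lipschitz continuous in the Hausdorff metric \cite{MS}. Thus $\Phi$ is connected, and two of the closed sets $Q_j$ have a common point. Every neighborhood of this point contains relative interior points of both, so it is a kink. Theorem \ref{t:kink} applies.
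\end{proof}

The objective in Theorem \ref{t:kink}(i) depends on the reformulation. In the next example, one linear objective produces exponentially many spurious minimizers.

\begin{example}\label{ex}
Consider the bilevel program
\begin{equation}\label{e:model}
\min\ -\sum_{i=1}^nx_i\quad\mbox{s.t.}\quad x\in[-1,1]^n,\quad y\in\arg\min_{y\ge0}\tfrac12\|y-x\|^2.
\end{equation}
Here $S(x)=\{x_+\}$, and the only local minimizer has $x=(1,\dots,1)$. The branch $\Phi_J$ is given by $x_i\le0$ for $i\in J$ and $x_i\ge0$ for $i\notin J$.

Take any exact analytic reformulation with $\Omega$ compact and $\Oreg=\Omega$. For each $J$, choose a point of $\Phi_J$ with all $x_i\ne0$, and let $R_J$ be a component of $\Omega$ containing a preimage of it. By Theorem \ref{t:branch}, $\pi(R_J)\subseteq\Phi_J$, and the sets $R_J$ are distinct. Each is compact and open in $\Omega$, so each contains a local minimizer of (RP). For $J\ne\emptyset$, its projection is not locally optimal for \eqref{e:model}. Hence there are at least $2^n-1$ spurious local minimizers.
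\end{example}

Theorem \ref{t:leb} also shows what happens when analyticity is given up.

\begin{theorem}\label{t:flat}
Let {\rm(RP)} be an exact $C^k$ reformulation of \eqref{e:model}, $1\le k<\infty$. Suppose that it is faithful and satisfies the LEB at a point $\bar w$ with $\pi(\bar w)=0$. Then $\pi(w)=o(\|w-\bar w\|^k)$ as $w\to\bar w$ in $\Omega$.
\end{theorem}

\begin{proof}
The functions $y_i$ and $y_i-x_i$ vanish on the relatively open subsets $\{x_i<0\}$ and $\{x_i>0\}$ of $\Omega$, respectively. By faithfulness, both subsets accumulate at $\bar w$. Apply Theorem \ref{t:leb} to these $2n$ functions.
\end{proof}

Thus every upper-level objective is constant to order $k$ on $\Omega$ at $\bar w$. The lift $y_i=(s_i)_+^{k+1}$, $y_i-x_i=(-s_i)_+^{k+1}$, of the type used in \cite{IPS,Stein}, satisfies the hypotheses and shows that the order cannot be raised to $k+1$. The degeneracy noted by Stein for his lift is therefore shared by all such reformulations of \eqref{e:model}. For lifts by manifolds, a first-order obstruction of this kind is given in \cite[Theorem 2.4]{LKB}.

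\section{Polynomial reformulations satisfying the ACQ}

In this section, we show that the obstruction disappears when the LEB and the CCP are weakened to the ACQ. We begin with an explicit system, which also shows that the exponent $1$ in the LEB cannot be lowered.

\begin{example}\label{ex2}
Take $n=1$ in \eqref{e:model}; products give the general case. Write $u:=y-x$, fix an integer $\ell\ge1$, and consider
\begin{equation}\label{e:lift}
-1\le x\le1,\quad y\ge0,\quad u\ge0,\quad y+u=s^{2\ell},\quad sy\ge0,\quad su\le0.
\end{equation}
The solution set is the curve $(y,u)=(s_+^{2\ell},(-s)_+^{2\ell})$, $|s|\le1$, which $\pi$ maps homeomorphically onto $\Phi$.

At $s=0$, the linearized constraints are $d_y\ge0$, $d_u\ge0$ and $d_y+d_u=0$. They define the $s$-axis, which is the tangent cone. Near a solution with $s>0$, the constraints $u\ge0$ and $su\le0$ give $|u|=O(\rho)$, and hence $|y-s^{2\ell}|=O(\rho)$ and $(s-1)_+=O(\rho)$. So the LEB holds there. The case $s<0$ is symmetric. Thus the ACQ holds everywhere.

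Now let $(x,y,s)$ be any point near the origin, say with $s\ge0$, and put $\theta:=2\ell/(2\ell+1)$. Then
\[
-\rho\le u\le s^{2\ell}+2\rho,\qquad su\le\rho,\qquad|y-s^{2\ell}|\le|u|+\rho.
\]
Distinguishing $s\le\rho^{1-\theta}$ from $s>\rho^{1-\theta}$, we get $|u|\le\rho^\theta+2\rho$. So the distance to the solution set is $O(\rho^\theta)$. Every H\"older exponent below $1$ is therefore attained by a faithful polynomial reformulation, while Theorem \ref{t:kink} excludes the exponent $1$.
\end{example}

For the general result, we use the following facts on semialgebraic sets from \cite[Chapters 2 and 3]{BCR}, together with the Tarski-Seidenberg theorem and cylindrical decomposition.
\begin{itemize}
\item[(S1)] A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.
\item[(S2)] Dimension is preserved by Zariski closure and by semialgebraic bijections. If $Z\ne\emptyset$, then $\dim(\cl Z\setminus Z)<\dim Z$.
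\item[(S3)] Let $V\subseteq\R^N$ be an algebraic set of dimension $k$. Outside an algebraic subset ${\rm Sing}\,V$ of smaller dimension, $V$ is locally the zero set of $N-k$ polynomials that vanish on $V$ and have independent gradients.
\end{itemize}
By a \emph{polynomial lift} of a set $Z$, we mean a finite system of polynomial inequalities whose solution set is the graph of a continuous map defined on $Z$.

\begin{lemma}\label{l:lift}
Let $Z$ be a locally closed semialgebraic set. Any finitely many continuous semialgebraic functions on $Z$ occur as coordinates of some polynomial lift of $Z$.
\end{lemma}

\begin{proof}
If $Z$ is not closed, add $1/\dist(\cdot,\cl Z\setminus Z)$ to the given functions. Their joint graph is then closed. By (S1), it has the form $\{\max_j\min_ip_{ij}\ge0\}$ with polynomials $p_{ij}$. Introduce one variable for each binary minimum or maximum in this expression. The relation $\gamma=\min\{\alpha,\beta\}$ is equivalent to $\gamma\le\alpha$, $\gamma\le\beta$, $(\gamma-\alpha)(\gamma-\beta)=0$, and maxima are treated likewise. All new variables are continuous functions of the old ones.
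\end{proof}

\begin{theorem}\label{t:acq}
Let $X$ be semialgebraic and let $f,g,h$ be polynomials. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\Phi$ is locally closed.
\item[\rm(ii)] {\rm(BP)} has an exact polynomial reformulation, with $O=\R^N$, such that $\pi:\Omega\to\Phi$ is a homeomorphism and the ACQ holds at every point of $\Omega$.
\item[\rm(iii)] {\rm(BP)} has an exact faithful reformulation with continuous $G$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Under (iii), $\Omega$ is locally compact, and $\pi$ maps compact neighborhoods onto compact neighborhoods. So $\Phi$ is locally compact, which gives (i).

Assume (i). The set $\Phi$ is semialgebraic. For $k=0,\dots,n+m$, the points at which $\Phi$ has local dimension greater than $k$ form a semialgebraic set that is closed in $\Phi$. Let $\sigma_k:\Phi\to\R_+$ be the distance to this set, with $\sigma_k\equiv1$ if it is empty. By Lemma \ref{l:lift}, there is a polynomial lift of $\Phi$ having all $\sigma_k$ among its coordinates. For the solution set $\Omega\subseteq\R^N$ of any such lift, (S2) gives
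\begin{equation}\label{e:dim}
\sigma_k(w)>0\iff\mbox{$\Omega$ has local dimension at most $k$ at $w$.}
\end{equation}
The set $\mathcal E$ of points at which the ACQ fails is semialgebraic. Suppose that $k:=\dim\mathcal E\ge0$. We add one variable and obtain a lift of the same kind whose failure set has smaller dimension. Repeating this at most $n+m+1$ times proves (ii).

\emph{Step 1: the new lift.} Let $V$ be the Zariski closure of $\mathcal E\cup\{w\in\Omega:\sigma_k(w)>0\}$. By \eqref{e:dim} and (S2), $\dim V=k$. Let $H=(H_1,\dots,H_l)$ generate the ideal of polynomials vanishing on $V$. Add a variable $t$ and the constraints
\begin{equation}\label{e:new}
t\ge0,\qquad t^4=\|H(w)\|^2,\qquad-t^2\le H_j(w)\le t^2\quad(1\le j\le l),\qquad t\sigma_k\le0.
\end{equation}
The first two say that $t=\psi(w):=\|H(w)\|^{1/2}$. The others then hold automatically for $w\in\Omega$, since $\sigma_k(w)>0$ implies $w\in V$. So the new solution set $\Omega'$ is the graph of $\psi$ over $\Omega$.

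If $w\in\Omega\setminus V$, the old system satisfies the ACQ at $w$, and $\psi(w)>0$. Adding a variable through an equation with nonzero $t$-derivative preserves the ACQ. So does adding inequalities that hold on the feasible set. Hence the ACQ holds at $(w,\psi(w))$. It remains to study the points $(w,0)$ with $w\in W:=\Omega\cap V$.

\emph{Step 2: the linearized cone.} Let $W_0$ consist of the points outside ${\rm Sing}\,V$ that are interior to $W$ relative to $V$. By (S3), and by (S2) applied to $V\setminus W$, we have $\dim(W\setminus W_0)<k$. Since $W_0$ is a $k$-dimensional manifold and the new failure set is semialgebraic, it suffices to prove the following: every nonempty open subset $U$ of $W_0$ contains a point $w$ such that the ACQ holds at $(w,0)$.

Near a point of $U$, take polynomials $b=(b_1,\dots,b_{N-k})$ as in (S3), and complete them by affine functions $a$ to smooth semialgebraic coordinates $(a,b)$. After shrinking $U$, we may assume that the coordinates range over a small open box $\mathcal A\times\mathcal B$, in which $V$ and $U$ both coincide with $\mathcal A\times\{0\}$. Each $b_i$ lies in the ideal generated by $H$. Therefore
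\begin{equation}\label{e:cusp}
\|b\|\le c\|H\|=c\psi^2
\end{equation}
on the box, for some $c>0$, and on $U$ each $\nabla b_i$ is a linear combination of the $\nabla H_j$. Linearizing $t\ge0$ and $\pm H_j\le t^2$, we obtain
\begin{equation}\label{e:lin}
\Tlin(w,0)\subseteq T_V(w)\times\R_+\qquad\mbox{for }w\in U.
\end{equation}
If $\sigma_k(w)>0$ for some $w\in U$, the last constraint in \eqref{e:new} improves this to $\Tlin(w,0)\subseteq T_V(w)\times\{0\}$. These directions are tangent to $U\times\{0\}\subseteq\Omega'$, so the ACQ holds at $(w,0)$.

\emph{Step 3: the tangent cone.} We may now assume that $\sigma_k=0$ on $U$. By \eqref{e:dim}, every point of $U$ is a limit of points of $\Omega\setminus V$. Hence the closure of the semialgebraic set
\[
\Delta:=\{(a,\psi(a,b)):(a,b)\in(\mathcal A\times\mathcal B)\cap(\Omega\setminus V)\}\subseteq\mathcal A\times(0,\infty)
\]
contains $\mathcal A\times\{0\}$. Take a cylindrical decomposition of $\R^{k+1}$ adapted to $\Delta$ and $\mathcal A\times\{0\}$, and an open base cell $\mathcal A'\subseteq\mathcal A$. The cell directly above $\mathcal A'\times\{0\}$ is a band
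\[
\{(a,t):a\in\mathcal A',\ 0<t<\delta(a)\},
\]
where $\delta$ is continuous and positive, or identically $+\infty$. This band meets $\Delta$, because $\Delta$ accumulates at $\mathcal A'\times\{0\}$. Hence it is contained in $\Delta$.

Fix $a^0\in\mathcal A'$, and let $d\in\R^k$ and $\alpha>0$. For every small $\varepsilon>0$, the point $(a^0+\varepsilon d,\varepsilon\alpha)$ lies in the band. So there is $b^\varepsilon\in\mathcal B$ with $(a^0+\varepsilon d,b^\varepsilon,\varepsilon\alpha)\in\Omega'$. By \eqref{e:cusp}, $\|b^\varepsilon\|\le c\alpha^2\varepsilon^2$. Thus $(d,0,\alpha)$ is tangent to $\Omega'$ at $(a^0,0,0)$. Since the tangent cone is closed, it contains $T_V(w)\times\R_+$ for $w=(a^0,0)$. By \eqref{e:lin}, the ACQ holds at $(w,0)$. This completes the proof.
\end{proof}

\begin{remark}
The proof applies to every locally closed semialgebraic set. The region $\Phi$ is closed, for example, when $X$ is closed and the lower-level optimal value is upper semicontinuous on $X$. Theorem \ref{t:acq} is an existence result and gives no useful bound on the size of the system. Nor need the KKT points of the reformulation be stationary for (BP): in \eqref{e:lift}, the origin is a KKT point for every $F$.
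\end{remark}

\begin{remark}
The LEB measures distance in all variables of (RP). A bound for $\dist(\pi(w),\Phi)$ alone is weaker and is not excluded. For $n=1$ in \eqref{e:model}, the constraints $y=s_1^2$, $u=s_2^2$, $s_1s_2=0$ give $|\min\{y,u\}|\le2\rho$.
\end{remark}

\section{Conclusions}

The failure of the MFCQ in the KKT, Wolfe and Mond-Weir reformulations cannot be repaired by another analytic description of the feasible region without creating spurious local minimizers. Once $\Phi$ has a kink, no faithful analytic reformulation satisfies the LEB or the CCP at all of its points. For polynomial programs, in contrast, the ACQ can be achieved whenever a faithful reformulation exists at all. Our results concern finitely many scalar constraints and an unchanged upper-level objective. They do not cover reformulations that alter the objective, such as that of Stein and Zemkoho \cite{SZ} for pessimistic programs. It would be interesting to know whether Theorem \ref{t:id} extends to semidefinite constraints.

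\begin{thebibliography}{99}
\bibitem{ARS} R. Andreani, M. da Rosa and L.D. Secchin, A new constant-rank-type condition related to MFCQ and local error bounds, Optimization Online, 2025, revised 2026.
\bibitem{AHSS} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, Two new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012), 1109--1135.
\bibitem{AMRS} R. Andreani, J.M. Mart\'inez, A. Ramos and P.J.S. Silva, A cone-continuity constraint qualification and algorithmic consequences, SIAM J. Optim. 26 (2016), 96--110.
\bibitem{BI} R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013), 155--165.
\bibitem{BM} E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
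\bibitem{DD} S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program. 131 (2012), 37--48.
\bibitem{DM} S. Dempe and P. Mehlitz, Duality-based single-level reformulations of bilevel optimization problems, J. Optim. Theory Appl. 205 (2025).
\bibitem{Fer} J.F. Fernando, On Nash images of Euclidean spaces, Adv. Math. 331 (2018), 627--719.
\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{HST} A. Horl\"ander, M. Schmidt and J. Th\"urauf, A continuous reformulation for MBNLPs satisfying constraint qualifications, arXiv:2612.14888, 2026.
\bibitem{IPS} A.F. Izmailov, A.L. Pogosyan and M.V. Solodov, Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints, Comput. Optim. Appl. 51 (2012), 199--221.
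\bibitem{LKB} E. Levin, J. Kileel and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512, version of March 2024.
\bibitem{LNT} A.S. Lewis, A. Nicolae and T. Tian, Local geometry of feasible regions via smooth paths, arXiv:2408.06984, 2024.
\bibitem{LLZZ} Y. Li, G.-H. Lin, J. Zhang and X. Zhu, A novel approach for bilevel programs based on Wolfe duality, arXiv:2302.06838, 2023.
\bibitem{LLZ} Y.-W. Li, G.-H. Lin and X. Zhu, Solving bilevel programs based on lower-level Mond-Weir duality, arXiv:2306.15149, 2023.
\bibitem{MS} O.L. Mangasarian and T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, SIAM J. Control Optim. 25 (1987), 583--595.
\bibitem{MT} L. Minchenko and A. Tarakanov, On error bounds for quasinormal programs, J. Optim. Theory Appl. 148 (2011), 571--579.
\bibitem{Stein} O. Stein, Lifting mathematical programs with complementarity constraints, Math. Program. 131 (2012), 71--94.
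\bibitem{SZ} O. Stein and A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014, 2026.
\bibitem{YZZ} J.J. Ye, D.L. Zhu and Q.J. Zhu, Exact penalization and necessary optimality conditions for generalized bilevel programming problems, SIAM J. Optim. 7 (1997), 481--507.
\end{thebibliography}

\end{document}
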